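\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{cl}[thm]{Claim}
\newtheorem{prop}[thm]{Proposition}
\newenvironment{claimproof}{\begin{proof}[Proof of claim]}{\end{proof}}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Bounds for Monotonic Decompositions of\\ Weakly Alternating Set Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
Bérczi, Gehér, Imolay, Lovász and Schwarcz proved that a weakly infinite-alternating set function is the sum of an increasing and a decreasing submodular function, and also the difference of two increasing submodular functions, where the parts have at most $7$ times the norm of the function. We determine the best constants in this theorem: they are $2+\sqrt2$ for sums and $4+2\sqrt2$ for differences. Moreover, these constants hold for every bounded submodular function that satisfies the alternating inequalities of order three.

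We then determine exactly which orders of alternation guarantee a decomposition. Together with submodularity, any single odd order $k\ge3$ suffices, and the best constant is $\Theta(k^2)$ for both types of decomposition. In contrast, there is a bounded symmetric submodular function that is weakly $k$-alternating for every even $k$ and has no decomposition of either type.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Submodular set functions on infinite set algebras have been studied since Choquet's work on capacities~\cite{choquet}. The classical theory concerns increasing functions. To extend it beyond this case, Lovász~\cite{lovasz} showed that bounded submodular functions have bounded variation, and asked whether each of them is the sum of an increasing and a decreasing submodular function. On a finite ground set such a \emph{monotonic sum-decomposition} always exists, and so does a \emph{monotonic diff-decomposition} into two increasing submodular functions. What matters there is the size of the parts, since bounds that do not depend on the ground set carry over to infinite algebras.

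Bérczi, Gehér, Imolay, Lovász and Schwarcz~\cite{bgils} showed that the answer to this question is negative. They also found a large class for which it is positive. A set function is \emph{weakly infinite-alternating} if it satisfies Choquet's alternating inequalities of all orders $k\ge2$ on disjoint sets; examples are coverage functions and cut functions of graphs. The main theorem of their paper~\cite[Theorem~6.2]{bgils} states that such a function on a finite set has decompositions of both types that are $7$-bounded, that is, the supremum norm of each part is at most $7$ times that of the function. For cut functions they obtained the constants $2$ for sums and $4$ for differences, and showed that $2$ is optimal. Recently, Wang, Wang and Yue~\cite{wwy} solved two problems from~\cite{bgils}, on functions of bounded variation and on cut functions of planar graphs. As far as we know, neither the constant nor the hypothesis of the main theorem has been improved.

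Sign conditions on higher differences have also been studied one order at a time, see Foldes and Hammer~\cite{foldes}. The condition of order three appears in online optimization and in machine learning. In particular, Gupta and Levin~\cite{gupta} and Iyer, Khargonkar, Bilmes and Asnani~\cite{iyer2} observed that it makes the mutual information $X\mapsto\psi(X)+\psi(S)-\psi(X\cup S)$ submodular. We will use this observation.

\subsection{Our contribution}

We prove that every bounded, submodular, weakly $3$-alternating set function has a $(2+\sqrt2)$-bounded monotonic sum-decomposition and a $(4+2\sqrt2)$-bounded monotonic diff-decomposition (Theorem~\ref{thm:main}). Neither constant can be lowered, even for weakly infinite-alternating functions on finite sets (Theorem~\ref{thm:sharp}). Thus the constant $7$ is replaced by the optimal values $3.414\ldots$ and $6.828\ldots$, and all hypotheses of order at least four are dropped.

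In the decomposition of~\cite{bgils}, one part is a charge, and no decomposition of that form can guarantee less than $4+2\sqrt2$. To halve this constant for sums, we split the function along a random set whose distribution is supplied by the minimax theorem. The dual problem is then bounded by randomized rounding. One step of the rounding is the Poisson process argument of Calinescu, Chekuri, Pál and Vondrák~\cite{ccpv}.

We also show that order three can be replaced by any odd order $k\ge3$, and that the best constant then has order of magnitude $k^2$ (Theorems~\ref{thm:odd} and~\ref{thm:oddlower}). All even orders together, however, give no bound (Theorem~\ref{thm:even}). Consequently, for bounded submodular functions, a set of orders $k\ge2$ guarantees a monotonic decomposition if and only if it contains an odd number (Corollary~\ref{cor:parity}).

\medskip

Section~\ref{sec:prelim} fixes the notation and collects three elementary lemmas. Section~\ref{sec:three} contains the sharp bounds, and Section~\ref{sec:higher} treats higher orders. Results of~\cite{bgils} are numbered as in its arXiv version.

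%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
\label{sec:prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Basic notation.}
Set functions are real-valued and are defined on a set algebra $(J,\cB)$, with $\cB=2^J$ if $J$ is finite. We write $\|f\|=\sup_{X\in\cB}|f(X)|$, and use $X+x$ and $X-x$ for $X\cup\{x\}$ and $X\setminus\{x\}$. A \emph{charge} is a finitely additive set function. On a finite set we identify a vector $b\in\bR^J$ with the charge $b(X)=\sum_{x\in X}b_x$. Its positive and negative parts are $b^+$ and $b^-$, so $b=b^+-b^-$. The indicator vector of $X$ is $\one_X$, and $\one=\one_J$. For a finite partition $\cQ\subseteq\cB$ of $J$, the \emph{quotient} $f/\cQ$ assigns to a set of classes the value of $f$ on their union.

\paragraph{Alternating set functions.}
A set function $f$ is \emph{submodular} if $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$ for all $X,Y\in\cB$. It is \emph{weakly $k$-alternating} if $f(\emptyset)=0$ and
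\[
V_f(A_0;A_1,\dots,A_k)\coloneqq\sum_{K\subseteq\{1,\dots,k\}}(-1)^{|K|}f\Bigl(A_0\cup\bigcup_{i\in K}A_i\Bigr)\le0
\]
whenever $A_0,\dots,A_k\in\cB$ are pairwise disjoint. For $k=1$ these inequalities say that $f$ is increasing, and for $k=2$ that it is submodular. The function is \emph{weakly infinite-alternating} if it is weakly $k$-alternating for every $k\ge2$. All these properties pass to quotients.

\paragraph{Differences.}
Let $J$ be finite, and put $\partial_xf(X)=f(X+x)-f(X-x)$. The operators $\partial_x$ commute. We write $\partial_T$ for their product over $x\in T$, abbreviated as in $\partial_{xy}$, where the elements listed are always distinct. The value $\partial_Tf(X)$ does not depend on $X\cap T$.

\begin{lem}\label{lem:local}
A set function $f$ on a finite set with $f(\emptyset)=0$ is weakly $k$-alternating if and only if $(-1)^k\partial_Tf\le0$ for every $k$-element set $T$.
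\end{lem}
\begin{proof}
If $A_1,\dots,A_k$ are the singletons of $T$, then $V_f(A_0;A_1,\dots,A_k)=(-1)^k\partial_Tf(A_0)$. The general case reduces to this one. Indeed, $V_f$ is symmetric in $A_1,\dots,A_k$, vanishes if one of them is empty, and satisfies
\[
V_f(A_0;A\cup A',A_2,\dots,A_k)=V_f(A_0;A,A_2,\dots,A_k)+V_f(A_0\cup A;A',A_2,\dots,A_k).\qedhere
\]
\end{proof}

In particular, $f$ is submodular exactly when each $\partial_xf$ is decreasing. A submodular $f$ is therefore increasing if $\partial_xf(J)\ge0$ for all $x$, and decreasing if $\partial_xf(\emptyset)\le0$ for all $x$.

\paragraph{Multilinear extension.}
For finite $J$ and $z\in[0,1]^J$, let $R_z$ be the random set that contains each $x$ independently with probability $z_x$, and let $\tilde f(z)=\bE f(R_z)$. This is a multilinear polynomial. Its mixed partial derivative in the variables of $T$ is $\widetilde{\partial_Tf}$, so the coefficient of $\prod_{x\in T}z_x$ is $\partial_Tf(\emptyset)$. Along a segment in $[0,1]^J$ we have
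\begin{equation}\label{eq:line}
\frac{d^k}{dt^k}\tilde f(a+tw)=k!\sum_{|T|=k}\Bigl(\prod_{x\in T}w_x\Bigr)\widetilde{\partial_Tf}(a+tw).
\end{equation}

\paragraph{Monotonic decompositions.}
Let $\varphi_1,\varphi_2$ be submodular functions vanishing on $\emptyset$, with $\varphi_1$ increasing. Then $\psi=\varphi_1+\varphi_2$ is a \emph{monotonic sum-decomposition} if $\varphi_2$ is decreasing, and $\psi=\varphi_1-\varphi_2$ is a \emph{monotonic diff-decomposition} if $\varphi_2$ is increasing. In both cases $\|\varphi_i\|=|\varphi_i(J)|$. The decomposition is \emph{$c$-bounded} if $\|\varphi_i\|\le c\|\psi\|$ for $i=1,2$. For a bounded $\psi$ with $\psi(\emptyset)=0$, we set
\[
M_0\coloneqq\sup\psi,\qquad M_1\coloneqq\sup\psi-\psi(J).
\]
Thus $0\le M_0\le\|\psi\|$ and $0\le M_1\le2\|\psi\|$.

The next two lemmas are the forms in which we use~\cite[Lemmas~5.3 and~7.2]{bgils} and~\cite[Theorem~5.1]{bgils}.

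\begin{lem}\label{lem:zero}
Let $J$ be finite and $\psi=\varphi_1+\varphi_2$ with $\varphi_1,\varphi_2$ submodular. Then $\partial_{xy}\psi\le\partial_{xy}\varphi_i\le0$. In particular, $\partial_{xy}\varphi_i$ vanishes wherever $\partial_{xy}\psi$ does, and if $\partial_{xy}\psi\equiv0$, then $\partial_T\varphi_i\equiv0$ for all $T\supseteq\{x,y\}$.
\end{lem}
\begin{proof}
The functions $\partial_{xy}\varphi_1$ and $\partial_{xy}\varphi_2$ are nonpositive and add up to $\partial_{xy}\psi$.
\end{proof}

\begin{lem}\label{lem:compact}
If every quotient of $\psi$ has a monotonic sum-decomposition with $\|\varphi_1\|\le L$, then so does $\psi$. This remains true if we require throughout that $\varphi_2$ is a charge, or that both parts are weakly infinite-alternating.
\end{lem}
\begin{proof}
For each $\cQ$, consider the set of those $\varphi\in[0,L]^{\cB}$ for which $\varphi/\cQ$ and $(\psi-\varphi)/\cQ$ form a decomposition of the required kind. These sets are nonempty and closed, and they shrink when $\cQ$ is refined. By compactness they have a common element. It gives the desired decomposition, because each of the required equations and inequalities involves only finitely many members of $\cB$.
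\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Weakly 3-alternating set functions}
\label{sec:three}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section we find the optimal constants. The upper bounds are proved in Sections~\ref{sec:diff} and~\ref{sec:sum}. In those two subsections $J$ is finite, $\psi$ is submodular with $\psi(\emptyset)=0$, and $b\in\bR^J$ is given by $b_x\coloneqq\partial_x\psi(J)$. Section~\ref{sec:sharp} states the result for general set algebras and gives matching examples.

\subsection{Monotonic diff-decompositions}
\label{sec:diff}

Correcting a submodular function by its marginal values at $J$ is a standard device, see Cunningham~\cite{cunningham} and Iyer and Bilmes~\cite{iyer1}. It yields the smallest diff-decomposition.

\begin{lem}\label{lem:charge}
The function $\psi+b^-$ is increasing, and every monotonic diff-decomposition $\psi=\varphi_1-\varphi_2$ satisfies $\varphi_2\ge b^-$. Consequently, if $\psi$ has a $c$-bounded monotonic diff-decomposition, then it has a $c$-bounded monotonic sum-decomposition.
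\end{lem}
\begin{proof}
The function $\psi+b^-$ is submodular and $\partial_x(\psi+b^-)(J)=b_x^+\ge0$, so it is increasing. In any diff-decomposition we have $\partial_x\varphi_2\ge0$ and $\partial_x\varphi_2\ge\partial_x\varphi_2(J)=\partial_x\varphi_1(J)-b_x\ge-b_x$. Hence $\varphi_2\ge b^-\ge0$ and $\varphi_1\ge\psi+b^-\ge0$. For the last assertion, use $\psi=(\psi+b^-)+(-b^-)$.
\end{proof}

Estimating $b^-(J)$ reduces to a problem in one variable.

\begin{lem}\label{lem:poly}
Suppose that $\psi$ is weakly $k$-alternating for an odd $k\ge3$. Then there is a polynomial $G$ with $G(0)\ge0$, $G(1)=\psi(J)$ and $G'(1)=-b^-(J)$, such that $\min\psi\le G\le\max\psi$ and $G^{(k)}\ge0$ on $[0,1]$.
\end{lem}
\begin{proof}
Let $P=\{x\mid b_x\ge0\}$ and $G(t)=\tilde\psi(\one_P+t\one_{J\setminus P})$. By submodularity, $G(0)=\psi(P)\ge b(P)\ge0$. Clearly $G(1)=\psi(J)$, and each $G(t)$ is an average of values of $\psi$. The statements on derivatives follow from~\eqref{eq:line} and Lemma~\ref{lem:local}.
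\end{proof}

\begin{prop}\label{prop:diff}
If $\psi$ is weakly $3$-alternating, then $b^-(J)\le2M_1+2\sqrt{M_0M_1}$.
\end{prop}
\begin{proof}
Take $G$ from Lemma~\ref{lem:poly}. The quadratic
\[
Q(t)=(1-t)^2G(0)+t(2-t)G(1)-t(1-t)G'(1)
\]
agrees with $G$ at $0$ and $1$, and $Q'(1)=G'(1)$. For $0<t<1$, the remainder formula of Hermite interpolation gives $G(t)-Q(t)=G'''(\xi)\,t(1-t)^2/6\ge0$ for some $\xi\in[0,1]$. Therefore
\[
M_0\ge Q(t)\ge t(2-t)(M_0-M_1)+t(1-t)\,b^-(J).
\]
With $\lambda=(1-t)/t$, this reads $b^-(J)\le2M_1+\lambda M_0+M_1/\lambda$. It remains to take the infimum over $\lambda>0$.
\end{proof}

\subsection{Monotonic sum-decompositions}
\label{sec:sum}

Define $h(X)\coloneqq\psi(J)-\psi(X)-b(J\setminus X)$. Then
\begin{equation}\label{eq:h}
\psi(X)=b(X)+h(\emptyset)-h(X),\qquad\partial_xh=b_x-\partial_x\psi\le0,\qquad h(J)=\partial_xh(J)=0.
\end{equation}
For $y\in[0,1]^J$, let
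\[
B(y)\coloneqq\max_{S\subseteq J}\Bigl(h(S)+\sum_{x\notin S}y_x\,\partial_xh(S)\Bigr),\qquad L(y)\coloneqq b\cdot y+h(\emptyset)-B(y).
\]
The choice $S=J$ shows that $B(y)\ge0$. The quantity $h(\emptyset)-B(y)$ is the extension $f^*(y)$ of~\cite{ccpv} for the increasing function $f=\psi-b$. We first show that $L$ controls sum-decompositions.

\begin{lem}\label{lem:minimax}
If $\psi$ is weakly $3$-alternating, then it has a monotonic sum-decomposition with $\varphi_1(J)=\max_{y\in[0,1]^J}L(y)$. If $\psi$ is weakly infinite-alternating, then so are both parts.
\end{lem}
\begin{proof}
For $S\subseteq J$, let $m^S_x=b_x$ if $x\in S$ and $m^S_x=\partial_x\psi(S)$ otherwise. Put
\begin{align*}
\varphi_1^S(X)&=\psi(X)+\psi(S)-\psi(X\cup S)-m^S(X\cap S),\\
\varphi_2^S(X)&=\psi(X\cup S)-\psi(S)-m^S(X\setminus S).
\end{align*}
Both functions vanish on $\emptyset$, and $\psi=\varphi_1^S+\varphi_2^S+m^S$.

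Let $j\ge2$, suppose that $\psi$ is weakly $j$- and $(j+1)$-alternating, and let $|T|=j$. By Lemma~\ref{lem:local}, the function $(-1)^j\partial_T\psi$ is nonpositive and increasing. If $T$ meets $S$, then $\partial_T\varphi_1^S=\partial_T\psi$ and $\partial_T\varphi_2^S=0$. Otherwise
\[
\partial_T\varphi_1^S(X)=\partial_T\psi(X)-\partial_T\psi(X\cup S),\qquad\partial_T\varphi_2^S(X)=\partial_T\psi(X\cup S).
\]
It follows that $\varphi_1^S$ and $\varphi_2^S$ are weakly $j$-alternating. The case $j=2$ shows that they are submodular. Since $\partial_x\varphi_1^S(J)=0$ and $\partial_x\varphi_2^S(\emptyset)=0$ for every $x$, the first is increasing and the second is decreasing.

Now let $S$ be a random subset of $J$ and $m=\bE m^S$. Then $\varphi_1=\bE\varphi_1^S+m^+$ and $\varphi_2=\bE\varphi_2^S-m^-$ form a monotonic sum-decomposition of $\psi$, and they are weakly infinite-alternating if $\psi$ is. We have $\varphi_1(J)=\max_{y\in[0,1]^J}\bE\,U(S,y)$, where, by~\eqref{eq:h},
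\[
U(S,y)\coloneqq\varphi_1^S(J)+m^S\cdot y=b\cdot y+h(\emptyset)-h(S)-\sum_{x\notin S}y_x\,\partial_xh(S).
\]
As $U$ is affine in $y$, the minimax theorem provides a distribution of $S$ for which
$\varphi_1(J)=\max_y\min_{S\subseteq J}U(S,y)=\max_yL(y)$.
\end{proof}

The key step is the following rounding inequality.

\begin{lem}\label{lem:round}
Let $\psi$ be weakly $3$-alternating, $y\in[0,1]^J$, $0<p<1$ and $q=1-p$. Then
\[
\tilde\psi(p^2\one+2pq\,y)\ge p^2\psi(J)+2pq\,L(y).
\]
\end{lem}
\begin{proof}
Write $B=B(y)$ and $z=p^2\one+2pq\,y$. Since $p^2+2pq=1-q^2$, we have $z\in[0,1]^J$. We need two estimates for $\tilde h$. The first follows the argument of~\cite{ccpv}.

\begin{cl}\label{cl:poisson}
For $t\ge0$, let $w(t)_x=e^{-ty_x}$. Then $\tilde h(\one-w(t))\le e^{-t}h(\emptyset)+(1-e^{-t})B$.
\end{cl}
\begin{claimproof}
Let $\eta(t)=\tilde h(\one-w(t))$ and $R=R_{\one-w(t)}$. The event $x\notin R$ has probability $w(t)_x$ and is independent of $\partial_xh(R)$. Hence
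\[
\eta'(t)=\sum_{x\in J}y_xw(t)_x\,\bE\,\partial_xh(R)=\bE\sum_{x\notin R}y_x\,\partial_xh(R)\le B-\eta(t).
\]
So $e^t(\eta(t)-B)$ is decreasing, and $\eta(0)=h(\emptyset)$.
\end{claimproof}

\begin{cl}\label{cl:scale}
For $w\in[0,1]^J$ and $0\le\lambda\le1$, we have $\tilde h(\one-\lambda w)\le\lambda^2\,\tilde h(\one-w)$.
\end{cl}
\begin{claimproof}
Let $\gamma(\lambda)=\tilde h(\one-\lambda w)$. By~\eqref{eq:h}, $\gamma(0)=\gamma'(0)=0$. For $|T|=3$ we have $\partial_Th=-\partial_T\psi\le0$, so~\eqref{eq:line} in the direction $-w$ gives $\gamma'''\ge0$ on $[0,1]$. By Taylor's formula,
\[
\gamma(\lambda)=\lambda^2\int_0^1(1-s)\gamma''(\lambda s)\,ds\le\lambda^2\int_0^1(1-s)\gamma''(s)\,ds=\lambda^2\gamma(1).\qedhere
\]
\end{claimproof}

Choose $w=w(2p)$ and $\lambda=qe^p$. Then $\lambda\le1$ because $1-p\le e^{-p}$, and
\[
\lambda w_x=qe^{p(1-2y_x)}\ge q(1+p-2py_x)=1-z_x.
\]
As $\tilde h$ is decreasing in each coordinate, the two claims give
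\[
\tilde h(z)\le\tilde h(\one-\lambda w)\le q^2e^{2p}\,\tilde h(\one-w)\le q^2h(\emptyset)+q^2(e^{2p}-1)B\le q^2h(\emptyset)+2pqB.
\]
In the last step we used $B\ge0$ and $e^{2p}\le(1+p)/(1-p)=1+2p/q$. Finally, by~\eqref{eq:h},
\begin{align*}
\tilde\psi(z)&=b\cdot z+h(\emptyset)-\tilde h(z)\\
&\ge p^2\bigl(b(J)+h(\emptyset)\bigr)+2pq\bigl(b\cdot y+h(\emptyset)-B\bigr)\\
&=p^2\psi(J)+2pq\,L(y).\qedhere
\end{align*}
\end{proof}

\begin{prop}\label{prop:sum}
If $\psi$ is weakly $3$-alternating, then the decomposition in Lemma~\ref{lem:minimax} satisfies $\varphi_1(J)\le M_0+\sqrt{M_0M_1}$.
\end{prop}
\begin{proof}
Lemma~\ref{lem:round} gives $M_0\ge p^2(M_0-M_1)+2pq\,L(y)$, that is,
\[
L(y)\le M_0+\frac{q}{2p}M_0+\frac{p}{2q}M_1.
\]
The infimum of the right-hand side over $0<p<1$ is $M_0+\sqrt{M_0M_1}$.
\end{proof}

\subsection{The optimal constants}
\label{sec:sharp}

We can now prove the main theorem.

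\begin{thm}\label{thm:main}
Let $\psi$ be a bounded, submodular, weakly $3$-alternating set function on a set algebra. Then $\psi$ has a $(2+\sqrt2)$-bounded monotonic sum-decomposition and a $(4+2\sqrt2)$-bounded monotonic diff-decomposition. More precisely:
\begin{enumerate}
\item[(a)] There is a monotonic sum-decomposition $\psi=\varphi_1+\varphi_2$ with
\[
\|\varphi_1\|\le M_0+\sqrt{M_0M_1},\qquad\|\varphi_2\|\le M_1+\sqrt{M_0M_1}.
\]
\item[(b)] There is a monotonic diff-decomposition $\psi=\varphi-\mu$, where $\mu$ is a nonnegative charge, with
\[
\|\varphi\|\le\bigl(\sqrt{M_0}+\sqrt{M_1}\bigr)^2,\qquad\|\mu\|\le2M_1+2\sqrt{M_0M_1}.
\]
\end{enumerate}
If $\psi$ is weakly infinite-alternating, then all the parts can be chosen weakly infinite-alternating.
\end{thm}
\begin{proof}
Passing to a quotient increases neither $M_0$ nor $M_1$. Proposition~\ref{prop:sum} and Lemma~\ref{lem:compact} therefore give a decomposition with the first bound in (a). The second follows from $\|\varphi_2\|=\varphi_1(J)-\psi(J)$ and $\psi(J)=M_0-M_1$.

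In each quotient, the increasing function from Lemma~\ref{lem:charge} has norm at most
$\psi(J)+2M_1+2\sqrt{M_0M_1}=(\sqrt{M_0}+\sqrt{M_1})^2$, by Proposition~\ref{prop:diff}. The version of Lemma~\ref{lem:compact} for charges, together with $\mu(J)=\varphi(J)-\psi(J)$, gives (b).

The two constants follow from $M_0\le\|\psi\|$ and $M_1\le2\|\psi\|$. The last assertion follows from Lemmas~\ref{lem:minimax} and~\ref{lem:compact} in case (a). In case (b) it is automatic, as the alternating sums of order at least two of a charge vanish on disjoint sets.
\end{proof}

If $\psi(J)\ge0$, then $M_1\le M_0$. So the constants that~\cite{bgils} obtained for cut functions of graphs hold much more generally.

\begin{cor}\label{cor:nonneg}
If $\psi$ is as in Theorem~\ref{thm:main} and $\psi(J)\ge0$, then $\psi$ has a $2$-bounded monotonic sum-decomposition and a $4$-bounded monotonic diff-decomposition.
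\end{cor}

For the lower bounds, we modify the triangle-free examples of~\cite[Section~7.1]{bgils} by a charge. They rest on the following result~\cite{erdos}, quoted as Proposition~7.1 in~\cite{bgils}.

\begin{prop}[Erdős]\label{prop:erdos}
For every $\varepsilon>0$ there is a simple triangle-free graph $(J,E)$ with $E\ne\emptyset$ in which no cut has more than $(1/2+\varepsilon)|E|$ edges.
\end{prop}

\begin{thm}\label{thm:sharp}
The constants $2+\sqrt2$ and $4+2\sqrt2$ in Theorem~\ref{thm:main}, and the constants $2$ and $4$ in Corollary~\ref{cor:nonneg}, cannot be decreased, even for weakly infinite-alternating functions over finite domains.
\end{thm}
\begin{proof}
Take a graph as in Proposition~\ref{prop:erdos}. Let $s(X)=\sum_{x\in X}\deg(x)/(2|E|)$, and let $\iota(X)$ be the fraction of edges with both ends in $X$.

\begin{cl}
$s(X)^2-2\varepsilon\le\iota(X)\le s(X)$ for all $X\subseteq J$.
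\end{cl}
\begin{claimproof}
The upper bound is clear. For the lower bound, let $z_x=\frac12+\frac12(\one_X(x)-s(X))\in[0,1]$. The set $R_z$ cuts an edge $xy$ with probability $\frac12-\frac12(\one_X(x)-s(X))(\one_X(y)-s(X))$. The expected fraction of edges that are cut is thus $\frac12-\frac12(\iota(X)-s(X)^2)$, and this is at most $\frac12+\varepsilon$.
\end{claimproof}

Let $\rho\in\{2,1+\sqrt2\}$ and $\psi=2\rho s-\rho^2\iota$. The second differences of $\psi$ are nonpositive and the higher ones vanish, so $\psi$ is weakly infinite-alternating. By the claim,
\[
-1\le(2\rho-\rho^2)s\le\psi\le1-(1-\rho s)^2+2\varepsilon\rho^2,
\]
hence $\|\psi\|\le1+2\varepsilon\rho^2$. Also, $\psi(J)=2\rho-\rho^2$.

Let $\psi=\varphi_1+\varphi_2$ be a monotonic sum-decomposition. Every set of at least three vertices contains a nonadjacent pair $x,y$, and for such a pair $\partial_{xy}\psi\equiv0$. By Lemma~\ref{lem:zero}, the polynomial $\tilde\varphi_1$ has degree at most two. The derivative of $t\mapsto\tilde\varphi_1(t\one)$ is therefore affine, and
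\[
\varphi_1(J)=\frac12\sum_{x\in J}\bigl(\partial_x\varphi_1(\emptyset)+\partial_x\varphi_1(J)\bigr)\ge\frac12\sum_{x\in J}\psi(\{x\})=\rho.
\]
Here we used that $\varphi_1$ is increasing and $\varphi_1\ge\psi$. Thus $\|\varphi_2\|=\varphi_1(J)-\psi(J)\ge\rho^2-\rho$.

For a monotonic diff-decomposition, Lemma~\ref{lem:charge} gives $\|\varphi_2\|\ge-\sum_x\partial_x\psi(J)=2(\rho^2-\rho)$.

If $\rho=1+\sqrt2$, then $\rho^2-\rho=2+\sqrt2$. If $\rho=2$, then $\rho^2-\rho=2$ and $\psi(J)=0$. Letting $\varepsilon\to0$ proves the theorem.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Alternation of higher order}
\label{sec:higher}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Weak alternation of one order does not imply it for smaller orders. We now examine which orders can replace order three in Theorem~\ref{thm:main}. Our two lower bound constructions contain special elements $u,v$, and the zeros of $\partial_{uv}\psi$ restrict how this function can be shared between the two parts. The following lemma turns such a restriction into a bound on the norms.

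\begin{lem}\label{lem:norm}
Let $\psi=\varphi_1+\varphi_2$ be a monotonic sum-decomposition over a finite set $J$. Let $u,v\in J$ be distinct, $C\subseteq J\setminus\{u,v\}$ and $g_i=-\partial_{uv}\varphi_i$. Then
\[
\|\varphi_1\|\ge\sum_{c\in C}\bigl(g_1(C)-g_1(C-c)\bigr),\qquad\|\varphi_2\|\ge\sum_{c\in C}\bigl(g_2(\emptyset)-g_2(\{c\})\bigr).
\]
\end{lem}
\begin{proof}
The function $\partial_c\varphi_1$ is nonnegative and decreasing, so
\[
g_1(C)-g_1(C-c)=\partial_c\varphi_1(C+u)+\partial_c\varphi_1(C+v)-\partial_c\varphi_1(C)-\partial_c\varphi_1(C+u+v)\le\partial_c\varphi_1(C).
\]
By submodularity, $\sum_{c\in C}\partial_c\varphi_1(C)\le\varphi_1(C)$. Similarly, $\partial_c\varphi_2$ is nonpositive and decreasing, so
\[
g_2(\emptyset)-g_2(\{c\})=\partial_c\varphi_2(\{u,v\})+\partial_c\varphi_2(\emptyset)-\partial_c\varphi_2(\{u\})-\partial_c\varphi_2(\{v\})\le-\partial_c\varphi_2(\{u,v\}).
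\]
By submodularity, $-\sum_{c\in C}\partial_c\varphi_2(\{u,v\})\le\varphi_2(\{u,v\})-\varphi_2(C+u+v)\le\|\varphi_2\|$.
\end{proof}

\subsection{Odd orders}

The upper bound combines Lemma~\ref{lem:poly} with the classical interpolation proof of Markov's inequality at an endpoint.

\begin{thm}\label{thm:odd}
Let $k\ge3$ be odd, and let $\psi$ be a bounded, submodular, weakly $k$-alternating function on a set algebra. Then $\psi+\mu$ is increasing for some nonnegative charge $\mu$ with $\|\mu\|\le2(k-1)^2\|\psi\|$. In particular, $\psi$ has $2k^2$-bounded monotonic sum- and diff-decompositions.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:compact} with $L=\psi(J)+2(k-1)^2\|\psi\|$, we may assume that $J$ is finite. Let $\mu=b^-$ as in Lemma~\ref{lem:charge}, and take $G$ from Lemma~\ref{lem:poly}. Let $\ell_0,\dots,\ell_{k-1}$ be the Lagrange basis polynomials for the nodes $t_i=\frac12\bigl(1-\cos\frac{i\pi}{k-1}\bigr)$, where $0\le i\le k-1$, and put $Q=\sum_iG(t_i)\ell_i$. For $t_{k-2}<t<1$, there is $\xi\in[0,1]$ with
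\[
G(t)-Q(t)=\frac{G^{(k)}(\xi)}{k!}\prod_{i=0}^{k-1}(t-t_i)\le0.
\]
Since $G(1)=Q(1)$, this implies $G'(1)\ge Q'(1)$.

The product formula for $\ell_i$ shows that $\ell_i'(1)$ has sign $(-1)^{k-1-i}$. This is also the value at $t_i$ of $T_{k-1}(2t-1)$, where $T_{k-1}$ is the Chebyshev polynomial. Hence $\sum_i|\ell_i'(1)|=2T_{k-1}'(1)=2(k-1)^2$, and
\[
\mu(J)=-G'(1)\le-Q'(1)\le2(k-1)^2\|\psi\|.\qedhere
\]
\end{proof}

Quadratic growth is necessary, even for sum-decompositions. To show this, we use a convex polynomial that rises steeply near $1$, obtained from a kernel of Jackson type.

\begin{lem}\label{lem:jackson}
Let $r,n$ be positive integers with $n\le r^2/256$. There is a polynomial $P$ of degree $3r-1$, increasing and convex on $[0,1]$, with $P(0)=0$, $P(1)=1$ and $P(1-1/n)\le1/8$.
\end{lem}
\begin{proof}
For $s=\sin^2\vartheta$ with $0<\vartheta\le\pi/2$, let $w(s)=(\sin r\vartheta/\sin\vartheta)^6$. This is a polynomial in $s$ of degree $3(r-1)$, and $0\le w(s)\le s^{-3}$. If $s\le r^{-2}$, then $r\vartheta\le\pi/2$, and so $w(s)\ge(2r/\pi)^6$. Therefore
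\[
Z\coloneqq\int_0^1sw(s)\,ds\ge\frac{(2r/\pi)^6}{2r^4}\ge\frac{r^2}{32}.
\]
Set $P(t)=Z^{-1}\int_{1-t}^1(s-1+t)w(s)\,ds$. Then $P(0)=P'(0)=0$, $P(1)=1$ and $P''(t)=w(1-t)/Z\ge0$. Finally, $P(1-1/n)\le Z^{-1}\int_{1/n}^1s^{-2}\,ds\le32n/r^2\le1/8$.
\end{proof}

\begin{thm}\label{thm:oddlower}
There is an absolute constant $c_0>0$ such that for every $k\ge72$, some submodular, weakly $k$-alternating function over a finite domain has no $c_0k^2$-bounded monotonic decomposition of either type.
\end{thm}
\begin{proof}
Let $r=\lfloor k/3\rfloor-1$ and $n=\lfloor r^2/256\rfloor\ge2$, and take $P$ from Lemma~\ref{lem:jackson}. Let $J$ consist of an $n$-element set $C$ and five more elements $u,v,x,y,z$. We use the same five letters for the $0$--$1$ variables that indicate whether these elements belong to $X$. With $t=|X\cap C|/n$, put
\[
\tau(X)=P(t)+P(1-t),\qquad\sigma(X)=P(t)-P(1-t).
\]
Since $P$ is increasing and convex, for distinct $c,c'\in C$ we have
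\begin{equation}\label{eq:tau}
0\le\tau\le1,\qquad|\sigma|\le1,\qquad|\partial_c\tau|\le\partial_c\sigma,\qquad|\partial_{cc'}\sigma|\le\partial_{cc'}\tau.
\end{equation}
Furthermore, $\tau(\emptyset)=\tau(C)=1$ and $\tau(\{c\})=\tau(C-c)\le1/4$. Define
\begin{align*}
g&=x+z(y-x)+(1-x-y)\tau,\\
\psi&=5(1-\tau)-uv\,g-(u+v)(x+y+z)-xz-(u+v+x+y)\sigma.
\end{align*}
For $(x,y)=(0,0),(1,1),(1,0),(0,1)$, the function $g$ equals $\tau$, $1-\tau$, $1-z$, $z$, respectively. Hence $0\le g\le1$ and $\|\psi\|\le12$. Also, $\psi(\emptyset)=0$. As a polynomial in the indicator variables, $\psi$ has degree at most $3r+2<k$. Its differences of order $k$ therefore vanish, so it is weakly $k$-alternating.

\begin{cl}
$\psi$ is submodular, $\partial_{uv}\psi=-g$, and $\partial_{xy}\psi\equiv\partial_{zc}\psi\equiv0$ for $c\in C$.
\end{cl}
\begin{claimproof}
The identities are immediate from the definition. Up to exchanging $u$ and $v$, the remaining second differences are the following, where $a\in\{x,y,z\}$:
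\begin{gather*}
\partial_{ua}\psi=-v\,\partial_ag-1,\qquad\partial_{xz}\psi=uv-1,\qquad\partial_{yz}\psi=-uv,\\
\partial_{uc}\psi=-v(1-x-y)\,\partial_c\tau-\partial_c\sigma,\qquad\partial_{xc}\psi=\partial_{yc}\psi=uv\,\partial_c\tau-\partial_c\sigma,\\
\partial_{cc'}\psi=-\bigl(5+uv(1-x-y)\bigr)\partial_{cc'}\tau-(u+v+x+y)\,\partial_{cc'}\sigma.
\end{gather*}
All of them are nonpositive, by~\eqref{eq:tau} and $0\le g\le1$.
\end{claimproof}

Let $\psi=\varphi_1+\varphi_2$ be a monotonic sum-decomposition. Regard $g_i=-\partial_{uv}\varphi_i$ as a function of $(x,y,z,T)$, where $T=X\cap C$. We have $g_1+g_2=g$, and Lemma~\ref{lem:zero} gives $0\le g_i\le g$ and $\partial_{xy}g_i\equiv\partial_{zc}g_i\equiv0$. In particular, $g_i(1,0,1,T)=g_i(0,1,0,T)=0$. As $\partial_zg_i$ does not depend on $T$, neither does $\theta_i\coloneqq g_i(1,0,0,T)$. Note that $\theta_1+\theta_2=1$. From $\partial_{xy}g_i\equiv0$ we get
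\[
g_i(0,0,0,T)+g_i(1,1,0,T)=\theta_i.
\]
The second term is at most $1-\tau(T)$, so $g_i(0,0,0,T)=\theta_i$ for $T=\emptyset$ and for $T=C$. On the other hand, $g_i(0,0,0,T)\le\tau(T)\le1/4$ for $T=\{c\}$ and for $T=C-c$. Lemma~\ref{lem:norm} now gives $\|\varphi_i\|\ge n(\theta_i-1/4)$, and so $\|\varphi_1\|+\|\varphi_2\|\ge n/2$.

Thus one of the parts has norm at least $n\|\psi\|/48$, where $n=\Omega(k^2)$. The statement for diff-decompositions follows from Lemma~\ref{lem:charge}.
\end{proof}

\subsection{Even orders}

For a finite set $A$, let $N_A(X)$ and $I_A(X)$ be the indicators of $X\cap A=\emptyset$ and of $A\subseteq X$, respectively. If $T\subseteq A$, then
\begin{equation}\label{eq:NI}
\partial_TN_A=(-1)^{|T|}N_{A\setminus T},\qquad\partial_TI_A=I_{A\setminus T},
\end{equation}
and otherwise both differences vanish. Hence the cut function $d_A=1-N_A-I_A$ of a hyperedge $A\ne\emptyset$ is weakly $k$-alternating for every even $k$. A hypergraph cut function has a sum-decomposition obtained by splitting each $d_A$ into $1-N_A$ and $-I_A$. We will show that adding a single edge of negative weight can preserve submodularity while forcing every decomposition to be large.

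We need a special case of the theorem of Erdős and Hajnal~\cite{eh} that there are uniform hypergraphs of arbitrarily large girth and chromatic number; Lovász~\cite{lovasz68} gave a construction.

\begin{prop}[Erdős and Hajnal]\label{prop:eh}
For every $n\ge3$ there is a finite $n$-uniform hypergraph with the following properties. Every $2$-colouring of the vertices has a monochromatic hyperedge. Any two hyperedges share at most one vertex. There are no three distinct hyperedges that pairwise intersect in three distinct vertices.
\end{prop}

\begin{thm}\label{thm:even}
For every $c>0$, there is a symmetric submodular function over a finite domain that is weakly $k$-alternating for all even $k$ and has no $c$-bounded monotonic decomposition of either type.
\end{thm}
\begin{proof}
Fix an integer $n>\max\{2,2c\}$. Let $(V,\cE)$ be a hypergraph as in Proposition~\ref{prop:eh} with $m=|\cE|$ as small as possible. Let $J=V\cup\{u,v\}$ with two new elements, write $A^+=A\cup\{u,v\}$, and define
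\[
\psi=\sum_{A\in\cE}d_{A^+}-\frac12\,d_{\{u,v\}}.
\]
Then $\psi(X)=\psi(J\setminus X)$, $\psi(\emptyset)=0$ and $\|\psi\|\le m$. By~\eqref{eq:NI}, we have $\partial_T\psi\le0$ for every nonempty $T\ne\{u,v\}$ of even size. Moreover,
\[
g\coloneqq-\partial_{uv}\psi=\sum_{A\in\cE}(N_A+I_A)-1.
\]
For $X\subseteq V$, the sum counts the monochromatic hyperedges of the colouring $(X,V\setminus X)$, so $g\ge0$. Therefore $\psi$ is weakly $k$-alternating for all even $k$, and in particular it is submodular.

Let $\varphi$ be either part of a monotonic sum-decomposition of $\psi$, and regard $f=-\partial_{uv}\varphi$ as a function on $2^V$. We show in three steps that $f$ is a multiple of $g$.

\begin{cl}
There are numbers $\alpha_A,\beta_A$ such that all second differences of $\ell\coloneqq f-\sum_{A\in\cE}(\alpha_AN_A+\beta_AI_A)$ vanish.
\end{cl}
\begin{claimproof}
Let $x,y\in V$ be distinct. If no hyperedge contains both, then $\partial_{xy}\psi\equiv0$, and so $\partial_{xy}\varphi\equiv0$ by Lemma~\ref{lem:zero}. In this case $\partial_{xy}\ell\equiv0$ for any choice of the coefficients.

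Otherwise, exactly one hyperedge $A$ contains $x$ and $y$. For $z\in V\setminus A$, the intersection properties of the hypergraph imply that one of the pairs $xz$, $yz$ lies in no hyperedge, whence $\partial_{xyz}\varphi\equiv0$. Thus $\partial_{xy}\varphi(X)$ depends only on $X\cap D$, where $D=A^+\setminus\{x,y\}$. By Lemma~\ref{lem:zero}, it vanishes wherever $\partial_{xy}\psi=-N_D-I_D$ does. Consequently,
\[
-\partial_{xy}\varphi=\alpha_{xy}N_D+\beta_{xy}I_D
\]
for some numbers $\alpha_{xy},\beta_{xy}$. For a third vertex $z\in A$, it follows that
\[
-\partial_{xyz}\varphi=-\alpha_{xy}N_{D-z}+\beta_{xy}I_{D-z}.
\]
The left-hand side and the set $D-z$ are symmetric in $x,y,z$. The functions $N_{D-z}$ and $I_{D-z}$ are linearly independent, as $D-z\ne\emptyset$. Hence $\alpha_{xy}=\alpha_{xz}$ and $\beta_{xy}=\beta_{xz}$, so all pairs in $A$ have the same coefficients $\alpha_A,\beta_A$. Applying $\partial_{uv}$ to the formula for $-\partial_{xy}\varphi$ gives $\partial_{xy}f=\alpha_AN_{A\setminus\{x,y\}}+\beta_AI_{A\setminus\{x,y\}}$. This means that $\partial_{xy}\ell\equiv0$.
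\end{claimproof}

\begin{cl}
The function $\ell$ is constant.
\end{cl}
\begin{claimproof}
Fix $x\in V$. The sets $A-x$ with $x\in A\in\cE$ are pairwise disjoint and have at least two elements. So there is a set $X\subseteq V$ that meets each of them and contains none of them. The function
\[
\partial_{ux}\psi=-\sum_{A\ni x}(N_{A-x+v}+I_{A-x+v})
\]
vanishes at $X$ and at $X+v$. The same holds for $\partial_{ux}\varphi$, and therefore $\partial_xf(X)=0$. By~\eqref{eq:NI}, we also have $\partial_xN_A(X)=\partial_xI_A(X)=0$ for every $A\in\cE$. Hence $\partial_x\ell(X)=0$. By the previous claim $\partial_x\ell$ is constant, so it is identically zero.
\end{claimproof}

\begin{cl}
If $\ell\equiv-\theta$, then $f=\theta g$.
\end{cl}
\begin{claimproof}
Let $A\in\cE$. By the minimality of $m$, there is a colouring $(X,V\setminus X)$ in which $A$ is the only monochromatic hyperedge; say $X\cap A=\emptyset$. Then $g(X)=g(V\setminus X)=0$, and Lemma~\ref{lem:zero} gives
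\[
0=f(X)=\alpha_A-\theta,\qquad0=f(V\setminus X)=\beta_A-\theta.\qedhere
\]
\end{claimproof}

Every monotonic sum-decomposition $\psi=\varphi_1+\varphi_2$ thus satisfies $-\partial_{uv}\varphi_i=\theta_ig$ for some $\theta_1,\theta_2$. For $x\in V$ we have
\[
g(V)-g(V-x)=g(\emptyset)-g(\{x\})=\deg(x).
\]
In particular $g\not\equiv0$, so $\theta_1+\theta_2=1$. Lemma~\ref{lem:norm} with $C=V$ gives $\|\varphi_i\|\ge\theta_inm$. Hence one of the parts has norm at least $nm/2>c\|\psi\|$. By Lemma~\ref{lem:charge}, there is no $c$-bounded diff-decomposition either.
\end{proof}

\begin{cor}\label{cor:infinite}
There is a bounded symmetric submodular function on the subsets of a countable set that is weakly $k$-alternating for all even $k$ and has no monotonic decomposition of either type.
\end{cor}
\begin{proof}
For $j\ge1$, apply Theorem~\ref{thm:even} with $c=4^j$ to get functions $\psi_j$ on pairwise disjoint finite sets $J_j$, scaled so that $\|\psi_j\|=1$. On the subsets of $J=\bigcup_jJ_j$, let $\psi(X)=\sum_j2^{-j}\psi_j(X\cap J_j)$. This function is bounded, symmetric and weakly $k$-alternating for all even $k$.

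Suppose that $\varphi_1,\varphi_2$ are the parts of a monotonic decomposition of $\psi$, and let $\Lambda=\max_i|\varphi_i(J)|$. Restricting them to the subsets of $J_j$ and multiplying by $2^j$ gives a $2^j\Lambda$-bounded decomposition of $\psi_j$. This is a contradiction once $2^j\ge\Lambda$.
\end{proof}

Theorem~\ref{thm:odd} and Corollary~\ref{cor:infinite} together give the following characterization.

\begin{cor}\label{cor:parity}
Let $K\subseteq\{2,3,4,\dots\}$, and consider the class of bounded submodular functions on set algebras that vanish on $\emptyset$ and are weakly $k$-alternating for all $k\in K$. The following are equivalent:
\begin{enumerate}
\item[(i)] every member of the class has a monotonic sum-decomposition;
\item[(ii)] every member of the class has a monotonic diff-decomposition;
\item[(iii)] $K$ contains an odd number.
\end{enumerate}
\end{cor}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
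\section{Conclusions and open problems}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We found the optimal constants for both types of monotonic decomposition of weakly infinite-alternating functions, and showed that they already follow from the inequalities of orders two and three. We also characterized the sets of orders that guarantee a decomposition. Two questions remain.

\medskip

1. \textbf{Exact constants for higher odd orders.} For odd $k\ge5$, our results determine the best constants only up to an absolute factor. \emph{What are their exact values? Is the constant for differences always twice the constant for sums, as it is for $k=3$?}

\medskip

2. \textbf{Efficient construction.} The distribution in Lemma~\ref{lem:minimax} solves a game with exponentially many pure strategies. \emph{Given a value oracle for a weakly $3$-alternating submodular function on a finite set, can the parts of a $(2+\sqrt2)$-bounded monotonic sum-decomposition be evaluated in deterministic polynomial time?}

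\end{document}
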